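\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ecc}{\mathrm{ecc}}
\newcommand{\Pa}{\mathrm{Pa}}

\title{Testing and grading algorithms for causal DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert proposes a causal DAG $G$ that is Markov equivalent to the unknown truth $G^*$.
Choo, Shiragur and Bhattacharyya determined how many interventions it takes to check that $G$ is exactly right.
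We ask how many it takes to find out \emph{how wrong} $G$ is.
The question has two forms: (i) \emph{testing}, where $G$ must be accepted if it is correct and rejected if at least $d$ of its arcs are reversed, and (ii) \emph{grading}, where the number $\Delta$ of reversed arcs must be estimated within a factor $1\pm\eps$.
Both are governed by one graph parameter $\tau_d$, which equals the verification number at $d=1$ and can be polynomially smaller for larger $d$.
For every $G$ and $d$, testing takes $\Theta(\tau_d(G))$ atomic interventions, or $\Theta(\lceil\tau_d(G)/k\rceil)$ interventions of size at most $k$.
The proof rests on a min-max theorem for Markov equivalence classes.
For every pair $G\neq G^*$, grading takes $\Omega(\tau_\Delta(G^*))$ atomic interventions in expectation, and we match this within a factor $\cO(\eps^{-2}\log n\log\omega)$ on graphs with $n$ vertices and clique number $\omega$.
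The factor $\log n$ is unavoidable.
All our algorithms run in polynomial time on general graphs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Observational data determine a causal DAG only up to its Markov equivalence class.
Choosing a member of the class takes experiments, further modelling assumptions, or the word of an expert.
Choo, Shiragur and Bhattacharyya \cite{CSB22} studied the cost of checking such a choice by experiment.
They proved that the least number $\nu_1(G)$ of single-vertex interventions that verify a proposed DAG $G$ is the size of a minimum vertex cover of its covered edges.
They also showed how to recover the true DAG $G^*$ with $\cO(\nu_1(G^*)\log n)$ interventions.

Verification treats one reversed arc and a thousand reversed arcs alike.
In a large system we expect any proposal to contain some mistakes, and what matters is how many.
Their number is the structural Hamming distance $\Delta(G,G^*)$, a standard score for causal discovery methods \cite{TBA06}.
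It is usually reported on benchmarks where $G^*$ is known.
When $G^*$ is unknown, one could recover it and count, but this costs at least $\nu_1(G^*)$ interventions, which may be linear in $n$.
We ask when the score can be obtained more cheaply than the graph.

Write $[G^*]$ for the Markov equivalence class of $G^*$ and $\cE(G^*)$ for its essential graph.

\begin{definition}[Testing problem]
Given $\cE(G^*)$, a proposal $G\in[G^*]$ and an integer $d\ge1$, accept if $G^*=G$ and reject if $\Delta(G,G^*)\ge d$.
\end{definition}

\begin{definition}[Grading problem]
Given $\cE(G^*)$, a proposal $G\in[G^*]$ and $\eps\in(0,1/2]$, output a number between $(1-\eps)\Delta(G,G^*)$ and $(1+\eps)\Delta(G,G^*)$.
\end{definition}

A \emph{tester} or \emph{grader} may be adaptive and randomized, and must succeed with probability at least $2/3$ for every truth.
As in \cite{CSB22}, we assume ideal interventions, faithfulness and causal sufficiency.

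\paragraph{Contributions}
We introduce the \emph{testing number} $\tau_d(G)$, the largest number of vertex-disjoint ways in which $G$ could be wrong on at least $d$ arcs (Definition~\ref{def:tau}).
\begin{enumerate}
\item \textbf{Testing}:
We give a non-adaptive tester that uses at most $4\tau_d(G)+2$ atomic interventions, and show that every tester needs $\tau_d(G)/3$.
We also obtain constant factor optimality with bounded size interventions and with vertex costs.
The reason is structural: the wrong arcs always split into independent pieces, each spanning a subtree of one forest that depends only on $G$.
This extends the forest of covered edges in \cite{CSB22} from single arcs to errors of every size.
\item \textbf{Adaptive grading}:
We give a grader that does not know $\Delta=\Delta(G,G^*)$ and uses $\cO(\eps^{-2}\log n\log\omega)\cdot\tau_{\max\{1,\Delta\}}(G^*)$ atomic interventions in expectation.
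Every grader needs $\Omega(\tau_{\max\{1,\Delta\}}(G^*))$ on the same pair $(G,G^*)$.
Thus the cost of testing is set by the proposal, and the cost of grading by the truth.
The two can differ by a factor $\Omega(\sqrt n)$.
\end{enumerate}

\textbf{Outline}
Section~\ref{sec:prelim} sets up the model and reviews earlier work.
Section~\ref{sec:results} states the results, and Section~\ref{sec:tech} presents the algorithms and the main lemmas.
The appendices contain the proofs.

\section{Preliminaries and related work}
\label{sec:prelim}

For vertex weights $y$ and a set $S$, we write $y(S)=\sum_{v\in S}y(v)$.
The parents of $v$ in $G$ are $\Pa_G(v)$, and $G[S]$ is an induced subgraph.
A vertex counts as its own descendant.

\subsubsection*{Graph notions}
A DAG is \emph{moral} if every parent set is a clique, that is, if it has no v-structure.
Induced subgraphs of moral DAGs are moral.
Let $U$ be the graph on the $n$ vertices $V$ formed by the undirected edges of $\cE(G^*)$.
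The members of $[G^*]$ are obtained by keeping the arcs of $\cE(G^*)$ and orienting $U$ as an arbitrary moral DAG \cite{AMP97,HB12}.
The kept arcs are known and never wrong, so we delete them.
\emph{From now on, $[G]=[G^*]$ is the set of moral DAGs with skeleton $U$.}
The graph $U$ is chordal. We assume that it has an edge, and let $\omega\ge2$ be its clique number.
A set $C$ is \emph{connected} if $U[C]$ is, and $N(C)$ denotes its neighbors outside $C$.

If $v$ is not a source of a moral DAG $G$, then $G$ orders the clique $\Pa_G(v)$ linearly. Let $p(v)$ be its last vertex.
The arcs $p(v)\to v$ form a rooted forest $T_G$, the \emph{Hasse forest} of $G$.
The \emph{top} of a subtree of $T_G$ is its vertex nearest the root.

For $G'\in[G]$, let $\Delta(G,G')$ be the number of edges on which $G$ and $G'$ disagree.
The endpoints of these edges form the set of \emph{moved} vertices
\[
M(G,G')=\{v:\Pa_G(v)\ne\Pa_{G'}(v)\}.
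\]
The \emph{eccentricity} $\ecc(G)=\max_{G'\in[G]}\Delta(G,G')$ is the largest number of arcs on which $G$ could be wrong.

\subsubsection*{Interventions}
An intervention is a set $S\subseteq V$, and it is \emph{atomic} if $|S|=1$.
Its outcome is the true direction of every edge with exactly one endpoint in $S$.
This is all the graphical information in an ideal intervention, since two members of a class are interventionally Markov equivalent exactly when they agree on these edges \cite{HB12}.

\subsubsection*{Covered sets and elementary errors}
An arc $u\to v$ is a \emph{covered edge} if $\Pa_G(v)=\Pa_G(u)\cup\{u\}$.
These are the arcs that can be reversed alone without leaving $[G]$ \cite{Chi95}.
We generalize both descriptions.

\begin{definition}[Covered set]
A set $B\subseteq V$ is \emph{covered} in $G$ if $\Pa_G(v)\setminus B$ is the same for all $v\in B$.
\end{definition}

\begin{definition}[Elementary error]
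An \emph{elementary error} of $G$ is a nonempty set $F$ of arcs that forms a connected graph on its set of endpoints $V(F)$, and whose reversal turns $G$ into a member of $[G]$.
\end{definition}

\begin{definition}[Testing number]
\label{def:tau}
The number $\tau_d(G)$ is the largest $t$ for which there are $G_1,\dots,G_t\in[G]$ with $\Delta(G,G_i)\ge d$ for all $i$ and with the sets $M(G,G_i)$ pairwise disjoint.
\end{definition}

\textbf{Examples}
On a clique, $\tau_d=\lfloor n/s\rfloor$, where $s$ is the least integer with $\binom s2\ge d$: reverse disjoint runs of $s$ consecutive vertices.
On a rooted tree, $\tau_d\le1$, because every error moves the root.
On a perfect matching with $d\le n/2$, we have $\tau_d=\lfloor n/(2d)\rfloor$, while a deterministic tester needs $n/2-d+1$ atomic interventions.
Finally, take $t=\lfloor\sqrt n\rfloor$ disjoint arcs and a directed path on the other vertices, and let $d=t+1$.
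For large $n$ we get $\tau_d=1$.
Exact verification and uniform sampling of edges both cost $\Omega(\sqrt n)$ here.

\subsection{Related work}

We know of no earlier treatment of testing or grading in this model.

\textbf{Verification and search}
The closest work is \cite{CSB22}.
Choo and Shiragur \cite{CS23} verify a prescribed subset of edges exactly, by stabbing intervals in the Hasse forest. We take the use of this forest from them.
Choo, Gouleakis and Bhattacharyya \cite{CGB23} use an imperfect proposal to speed up the exact recovery of $G^*$, and prove that $\nu_1$ varies by at most a factor of two within a class.
Shiragur, Zhang and Uhler \cite{SZU23} orient a prescribed subset of edges with competitive ratio $\cO(\log n\log\omega)$. Their Meek separators are a subroutine of our grader.

\textbf{Other approximate goals}
Budgeted design \cite{GSKB18} and approximate learning \cite{AMM21} aim to orient many edges. Our algorithms may leave almost all edges unoriented.
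Acharya et al.\ \cite{ABDK18} test the interventional distributions of causal models.
Zhang, Shiragur and Uhler \cite{ZSU24} test membership in a Markov equivalence class, which is the step that precedes ours.

\textbf{Query complexity}
Grading is distance approximation in the sense of \cite{PRR06}.
The edge counting algorithm of \cite{GR08}, run on the graph of wrong arcs, grades with $\widetilde\cO(n/\sqrt\Delta)$ interventions for fixed $\eps$.
One always has $\tau_\Delta\le n/\sqrt{2\Delta}$, and the examples above show that it can be far smaller.
Our lower bounds in terms of $\tau_d$ use the block sensitivity argument of \cite{Nis91}, and a tester is a randomized certificate in the sense of \cite{Aar08}.
For general query problems these two measures can be polynomially far apart \cite{GSS16}.
We show that for Markov equivalence classes they agree up to a constant.

\section{Results}
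\label{sec:results}

\subsection{Testing}

We begin by describing how a proposal can be wrong. The proofs for this subsection are in Appendices~\ref{app:structure} and~\ref{app:testing}.

\begin{theorem}
\label{thm:structure}
Reversing a set of arcs of $G$ yields a member of $[G]$ if and only if each connected component of the set is an elementary error.
For every elementary error $F$, the set $V(F)$ is covered and induces a subtree of $T_G$.
The top of this subtree is the tail of a covered edge inside $V(F)$.
\end{theorem}

In particular, $\tau_1(G)$ is the size of a maximum matching of covered edges.
These edges form a forest whose vertex cover number is $\nu_1(G)$ \cite{CSB22}, so K\H{o}nig's theorem gives $\tau_1(G)=\nu_1(G)$.
The next result extends this duality to all $d$.

\begin{theorem}
\label{thm:minmax}
Let $d$ be a positive integer or $\infty$. The following two quantities have the same value $\Phi_d(G)$:
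\begin{enumerate}
\item the maximum of $\sum_i\min\{|F_i|,d\}$ over families of vertex-disjoint elementary errors $F_i$;
\item the minimum of $y(V)$ over weights $y\ge0$ with $y(V(F))\ge\min\{|F|,d\}$ for every elementary error $F$.
\end{enumerate}
Algorithm~\ref{alg:weights} computes optimal weights $y$ in polynomial time. They are supported on tails of covered edges and satisfy
\begin{equation}
\label{eq:cover}
y(M(G,G'))\ge\min\{\Delta(G,G'),d\}\qquad\text{for all }G'\in[G].
\end{equation}
Moreover, $\Phi_\infty(G)=\ecc(G)$, and $\tau_d(G)\le\Phi_d(G)/d<2\tau_d(G)+1$ for finite $d$.
\end{theorem}

An atomic intervention contradicts $G$ exactly when its vertex is moved. Taking $d=\infty$ and normalizing $y$ therefore gives the following.

\begin{corollary}
\label{cor:one}
From $G$ one can compute in polynomial time a distribution on $V$ such that, for every truth $G^*$, a single atomic intervention drawn from it contradicts $G$ with probability at least $\Delta(G,G^*)/\ecc(G)$.
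\end{corollary}

So an expert who makes a tenth of the largest possible number of mistakes is exposed after at most ten interventions on average, on any graph.
Using finite $d$ gives a tester that is optimal up to a constant on every instance.
When $\tau_d(G)=0$ there is nothing to reject, and no intervention is needed.

\begin{theorem}
\label{thm:testing}
Suppose $\tau=\tau_d(G)\ge1$.
There is a polynomial time non-adaptive tester that never rejects a correct proposal and uses at most $4\tau+2$ atomic interventions, or at most $\lceil(4\tau+2)/k\rceil+1$ interventions of size at most $k$.
Every tester with interventions of size at most $k$ uses at least $\tau/(3k)$ of them in expectation when $G^*=G$.
\end{theorem}

Adaptivity and two-sided error thus save at most a constant factor. The same holds when an intervention $S$ costs $w(S)$, for given nonnegative rational vertex costs $w$.

\begin{theorem}
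\label{thm:costs}
There is a polynomial time non-adaptive tester that never rejects a correct proposal and whose expected cost is at most $6$ times the expected cost of any tester when $G^*=G$.
\end{theorem}

\subsection{Adaptive grading}

A tester may stop at the first contradiction.
A grader has to decide whether that contradiction is an isolated slip or part of a large error.
Its cost is again a testing number, but now that of the truth.
All interventions in this subsection are atomic, and the proofs are in Appendix~\ref{app:grading}.

\begin{theorem}
\label{thm:grading}
Fix $G$ and $G^*\in[G]$, and let $d=\max\{1,\Delta(G,G^*)\}$.
Algorithm~\ref{alg:grade} is a grader, runs in time polynomial in $n$ and $1/\eps$, and uses
\[
\cO\big(\eps^{-2}\cdot\log n\cdot\log\omega\cdot\tau_d(G^*)\big)
\]
interventions in expectation when the truth is $G^*$.
Every grader for $G$ uses at least $\tau_d(G^*)/27$ interventions in expectation when the truth is $G^*$.
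\end{theorem}

The lower bound holds for each truth separately, even for a grader designed with that truth in mind.
Our last result shows that a logarithmic gap is necessary, and that $\tau_d(G^*)$ cannot be replaced by $\tau_d(G)$.

\begin{theorem}
\label{thm:gaps}
Each of the following holds for infinitely many $n$.
\begin{enumerate}
\item There is a tree $G$ such that $\tau_d(G^*)\le1$ for all $d$ and all $G^*\in[G]$, yet every grader uses $\Omega(\log n)$ interventions in expectation on some truth.
\item There are Markov equivalent DAGs $G$ and $G^*$ such that $\tau_d(G)=1$ and $\tau_d(G^*)=\Omega(\sqrt n)$ for $d=\Delta(G,G^*)$.
\end{enumerate}
\end{theorem}

By the first part, the ratio in Theorem~\ref{thm:grading} is tight for fixed $\eps$ and $\omega$.
By the second, the factor two bound of \cite{CGB23} for $\nu_1=\tau_1$ does not extend to larger $d$.

\section{Overview of techniques}
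\label{sec:tech}

\subsection{Testing}

Theorem~\ref{thm:structure} turns testing into a problem of packing and covering subtrees of a forest.
Such problems have no duality gap, and Frank's greedy method for chordal graphs \cite{Fra76} solves them from the leaves upward.
Algorithm~\ref{alg:weights} follows this method. Each vertex receives the least weight that pays for all errors confined to itself and later vertices.

\begin{algorithm}[htbp]
\caption{Sampling weights for a proposal $G$ and threshold $d$.}
\label{alg:weights}
\begin{algorithmic}[1]
\State Let $v_1,\dots,v_n$ be a topological order of $G$, and set $y(v)\gets\infty$ for all $v$.
\For{$i=n,n-1,\dots,1$}
\State $y(v_i)\gets0$
\State $y(v_i)\gets\max_{G'\in[G]}\big(\min\{\Delta(G,G'),d\}-y(M(G,G'))\big)$
\EndFor
\State \Return $y$
\end{algorithmic}
\end{algorithm}

There may be exponentially many elementary errors, so we cannot list the subtrees.
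Instead we evaluate line 4 as $\max_j(\min\{j,d\}-a_y(j))$ using the next lemma.

\begin{lemma}
\label{lem:oracle}
Given a moral DAG $G$, weights $x:V\to\mathbb Q_{\ge0}\cup\{\infty\}$ and an integer $j\ge0$, one can compute
\[
a_x(j)=\min\{x(M(G,G')):G'\in[G],\ \Delta(G,G')\ge j\}
\]
in polynomial time, together with a minimizer if the value is finite. Here $\min\emptyset=\infty$.
In particular, taking $x=0$ gives $\ecc(G)$.
\end{lemma}

The proof chooses a first maximal clique and recurses, an idea that Wien\"obst, Bannach and Li\'skiewicz \cite{WBL21} used to count Markov equivalent DAGs.
A clique has too many orders to try them all.
For our objective, however, once we decide which of its vertices stay unmoved, it is optimal to reverse every run between them.

\subsection{Grading}

The grader keeps an upper bound on the number of wrong arcs and estimates what fraction of this bound is attained.
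For $H\subseteq V$, let $\Delta_H=\Delta(G[H],G^*[H])$ and $e(H)=\ecc(G[H])$.
We can compute $e(H)$, and $\Delta_H\le e(H)$.

\begin{definition}[Exposed partition]
A partition $\cP$ of $W\subseteq V$ is \emph{exposed} if its parts are connected covered sets of $G^*[W]$ and the true direction of every edge between two parts is known.
Let $r(\cP)$ be the number of these edges that $G$ gets wrong, and put
\[
\Psi(\cP)=r(\cP)+\sum_{H\in\cP}e(H)\ \ge\ \Delta_W.
\]
\end{definition}

\begin{lemma}
\label{lem:split}
For a connected set $H$ with $|H|\ge2$, a polynomial time procedure \textsc{Split}$(H)$ uses $\cO(\log\omega)$ interventions in expectation and returns an exposed partition $\cQ$ of $H$ with parts of size at most $|H|/2$.
It satisfies $\Psi(\cQ)\le e(H)$.
\end{lemma}

The procedure is the Meek separator search of \cite{SZU23}.
The inequality $\Psi(\cQ)\le e(H)$ lets us follow one random branch of the recursion and ignore the others, as in Huber's self-reducible rejection sampling \cite{Hub06}.

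\begin{lemma}
\label{lem:coin}
Given an exposed partition $\cP$ of $W$ with $\Psi(\cP)>0$, a procedure \textsc{Toss}$(\cP)$ returns heads with probability exactly $\Delta_W/\Psi(\cP)$. It makes at most $\log_2n$ calls to \textsc{Split} and no other interventions.
\end{lemma}

This coin is useful once $\Psi$ is not much larger than $\Delta$.
The min-max theorem, applied in the analysis to the unknown $G^*$, shows that only a few parts need to be split to reach that point.

\begin{lemma}
\label{lem:heavy}
For every exposed partition $\cP$ of $V$ and integer $d\ge1$,
\[
\sum_{H\in\cP}\min\{e(H),d\}<(4\tau_d(G^*)+2)\,d.
\]
\end{lemma}

Since neither $\Delta$ nor $\tau_\Delta(G^*)$ is known, Algorithm~\ref{alg:grade} doubles its budget until it sees enough heads.

\begin{algorithm}[htbp]
\caption{Grading a proposal $G$ with accuracy $\eps$.}
\label{alg:grade}
\begin{algorithmic}[1]
\State Let $\cP$ consist of the components of $U$, and let $h=\lceil24/\eps^2\rceil$.
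\For{$b=1,2,4,\dots$}
\For{$\lceil\log_2n\rceil$ rounds}
\State Take the $b$ non-singleton parts $H$ with the largest $e(H)$, or all of them if there are fewer.
\State Replace each of these parts in $\cP$ by the parts of \textsc{Split}$(H)$.
\EndFor
\State \textbf{if} all parts are singletons \textbf{then return} $r(\cP)$.
\State Run \textsc{Toss}$(\cP)$ independently $bh$ times, leaving $\cP$ unchanged. Let $X$ count the heads.
\State \textbf{if} $X\ge h$ \textbf{then return} $X\cdot\Psi(\cP)/(bh)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Conclusion and limitations}
The testing number determines, on every instance, the cost of testing up to a constant and the cost of grading to fixed accuracy up to logarithmic factors.
We do not know whether the factor $\log\omega$ is needed, and we have not determined the optimal dependence on $\eps$ or treated grading with larger interventions.
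The results are theoretical and assume an exact essential graph and noiseless outcomes.
A small Hamming distance also does not guarantee that a particular causal effect is right.

\appendix

\section{The structure of errors}
\label{app:structure}

The first lemma is known (see \cite{CS23}).

\begin{lemma}
\label{lem:hasse}
If $u\to v$ in a moral DAG $G$, then $u$ is an ancestor of $v$ in $T_G$, and $u$ is a parent in $G$ of every other vertex on the tree path from $u$ to $v$.
Hence descendants in $G$ and in $T_G$ coincide, and a connected moral DAG has exactly one source.
\end{lemma}
\begin{proof}
If $u\ne p(v)$, then $u\to p(v)$, because $p(v)$ is last in the clique $\Pa_G(v)$. Iterating gives the first claim.
Every arc therefore joins two vertices of the same tree, and the sources of $G$ are the roots.
\end{proof}

\begin{lemma}[Properties of covered sets]
\label{lem:covered}
Let $G$ be a moral DAG.
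\begin{enumerate}
\item Let $B_1,\dots,B_t$ be disjoint covered sets. Replacing each $G[B_i]$ by any moral DAG with the same skeleton yields a member of $[G]$.
\item A connected covered set $B$ induces a subtree of $T_G$. If $|B|\ge2$, its top is the tail of a covered edge inside $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The common outside parents of $B_i$ form a clique, each vertex of which is adjacent to all of $B_i$.
The new parent set of $v\in B_i$ is the union of this clique and a clique in $B_i$, so it is a clique. All other parent sets are unchanged.

For acyclicity, regard each remaining vertex as a block of its own, alongside the blocks $B_i$.
Fix a topological order $\pi$ of $G$, and let $\rho(v)$ be the least value of $\pi$ on the block of $v$.
If an arc $u\to v$ joins different blocks, then $u$ is a parent of the whole block of $v$, so $\rho(u)\le\pi(u)<\rho(v)$.
A directed cycle would thus lie inside one block, which is impossible.

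2. Let $u\to v$ be an arc inside $B$ with $u\ne p(v)$.
Then $u\to p(v)$, so $p(v)$ is a parent of $v$ and not of $u$. Since $B$ is covered, $p(v)\in B$.
Iterating, $B$ contains the tree path between the ends of each of its arcs. As $B$ is connected, it induces a subtree.
Let $a$ be its top, and let $c\in B$ be a child of $a$ in $T_G$.
By Lemma~\ref{lem:hasse}, $a$ has no parent in $B$, and $a$ is the only parent of $c$ in $B$.
Hence $\Pa_G(c)=\Pa_G(a)\cup\{a\}$.
\end{proof}

The first step of the next proof is a special case of the common parent property in \cite[Theorem 1]{FZLH22}. We argue it directly.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $G'\in[G]$, let $F$ be a component of the set of reversed arcs, and put $B=V(F)$.
The DAGs $G$ and $G'$ agree on all edges with exactly one end in $B$.
Take $u\to v$ in $F$ and $z\notin B$.
If $z\to v$, then $z$ and $u$ are both parents of $v$ in $G$, so they are adjacent.
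Since $G'$ contains $z\to v\to u$ and is acyclic, $z\to u$.
Exchanging the roles of $G$ and $G'$ shows that $z\to u$ implies $z\to v$.
So $u$ and $v$ have the same parents outside $B$. As $F$ is connected, $B$ is covered.

The DAG $G'[B]$ is moral and differs from $G[B]$ exactly on $F$.
By Lemma~\ref{lem:covered}(1), $F$ is an elementary error.

Conversely, let $F_1,\dots,F_t$ be vertex-disjoint elementary errors.
By the first paragraph each $V(F_i)$ is covered, and reversing $F_i$ in $G[V(F_i)]$ gives a moral DAG.
By Lemma~\ref{lem:covered}(1), all of them can be reversed together.
The remaining claims follow from Lemma~\ref{lem:covered}(2).
\end{proof}

\section{Testing}
\label{app:testing}

\subsection{Optimizing over the equivalence class}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Call $C$ a \emph{state} if it is a component of $U$, or a component of $U-K$ for a maximal clique $K$.
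Every maximal clique has the form $\Pa_G(v)\cup\{v\}$, so there are $\cO(n^2)$ states. For each state, $N(C)$ is a clique, possibly empty.

Let $\cD(C)$ be the set of acyclic orientations of the edges with at least one end in $C$ such that all edges between $N(C)$ and $C$ point into $C$, and the parents of each vertex of $C$ form a clique of $U$.
The \emph{count} of $D\in\cD(C)$ is $\sum_{v\in C}|\Pa_D(v)\setminus\Pa_G(v)|$.
Its \emph{weight} is the sum of $x(v)$ over those $v\in C$ with $\Pa_D(v)\ne\Pa_G(v)$.
For each state we compute a table that lists, for $0\le j\le\binom n2$, the least weight of a member with count at least $j$.

Counts and weights add over independent choices, so their tables combine by $(\min,+)$ convolution.
A DAG $G'\in[G]$ is an independent choice from $\cD(C)$ for each component $C$ of $U$. Its total count is $\Delta(G,G')$ and its total weight is $x(M(G,G'))$.
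It thus suffices to compute the tables.

\textbf{Recursion.}
We claim that the members of $\cD(C)$ are exactly the orientations obtained as follows.
Choose a maximal clique $K$ with $N(C)\subsetneq K\subseteq N(C)\cup C$, and an order of $L=K\setminus N(C)$.
Give each vertex of $L$ the parent set consisting of $N(C)$ and its predecessors.
Then choose a member of $\cD(C')$ for each component $C'$ of $U[C\setminus K]$.
Each such $C'$ has $N(C')\subseteq K$, so it is a smaller state.
Every orientation built in this way is acyclic and has cliques as parent sets, so it lies in $\cD(C)$.

For the converse, fix $D\in\cD(C)$.
Suppose that $A\subseteq C$ is connected and that all edges between $N(A)$ and $A$ point into $A$.
Then the unique source $v$ of $D[A]$ has $\Pa_D(v)=N(A)$.
Indeed, for $s\in N(A)$, the connected moral DAG $D[A\cup\{s\}]$ has $s$ as its only source, which forces $s\to v$.

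Start with the clique $Q=N(C)$, apply this observation to $A=C$, and append $v$ to $Q$.
As long as the vertices of $Q$ have a common neighbor $z$, we have $z\in C\setminus Q$, and the component $A$ of $U[C\setminus Q]$ containing $z$ has $N(A)=Q$.
No vertex of $Q$ has a parent outside $Q$, so the observation gives a further vertex with parent set $Q$, which we append.
This ends with a maximal clique $K$ and an order of $L$ as required.
All edges between $K$ and $C\setminus K$ point away from $K$, so $D$ restricts to a member of each $\cD(C')$.

\textbf{Ordering the clique.}
It remains to compute the table for the orders of $L$.
List $L$ as $u_1,\dots,u_s$ in the order given by $G$.
The count of a new order is its number of inversions plus a constant $c$, the number of arcs of $G$ from $L$ to $N(C)$.
Call $u_i$ \emph{eligible} if $\Pa_G(u_i)=N(C)\cup\{u_1,\dots,u_{i-1}\}$.
Then $u_i$ is unmoved exactly when it is eligible and its set of predecessors is still $\{u_1,\dots,u_{i-1}\}$.

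For a set $Z$ of eligible vertices, let $g_1,g_2,\dots$ be the lengths of the maximal runs of $u_1,\dots,u_s$ that avoid $Z$.
An order with unmoved set $Z$ has weight $x(L\setminus Z)$, and its inversions lie within these runs, so there are at most $\sum_i\binom{g_i}2$ of them.
Reversing every run attains this number with weight at most $x(L\setminus Z)$.
So entry $j$ of the table is
\[
\min\Big\{x(L\setminus Z):Z\text{ a set of eligible vertices},\ c+\sum_i\binom{g_i}2\ge j\Big\}.
\]
A left-to-right dynamic program, indexed by the last chosen member of $Z$ and the count so far, computes this in polynomial time.
Processing the states in order of size gives all tables, and backtracking gives a minimizer.
\end{proof}

\subsection{The min-max theorem}

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
Let $y$ be the output of Algorithm~\ref{alg:weights}.
The choice $G'=G$ in line 4 shows that each $y(v_i)$ is an integer between $0$ and $\binom n2$.
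By Lemma~\ref{lem:oracle}, the algorithm runs in polynomial time.
For $G'\ne G$, the step that treats the first vertex of $M(G,G')$ ensures \eqref{eq:cover}, and later steps do not change the weights on this set.
In particular, $y$ is feasible for the minimization problem.

Suppose $y(v_i)>0$. Let $G'$ attain the maximum in step $i$, and put $M=M(G,G')$.
The infinite weights force $M\subseteq\{v_i,\dots,v_n\}$.
Also $v_i\in M$, since otherwise the maximum would be at most $0$ by \eqref{eq:cover}.
Summing over the components $F$ of the arcs reversed in $G'$, the final weights therefore satisfy
\[
y(M)=\min\{\Delta(G,G'),d\}\le\sum_F\min\{|F|,d\}\le\sum_Fy(V(F))=y(M).
\]
Equality must hold for each component.
So the component $F_i$ that contains $v_i$ is an elementary error with top $v_i$ and $y(V(F_i))=\min\{|F_i|,d\}$.

Now scan $i=1,\dots,n$, and select $F_i$ if $y(v_i)>0$ and $v_i$ lies in no error selected earlier.
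The selected errors cover the support of $y$.
They are also vertex-disjoint.
Indeed, suppose that selected errors $F_i$ and $F_j$ with $i<j$ share a vertex $z$.
Both $v_i$ and $v_j$ lie on the path from the root to $z$, so $v_j$ is on the tree path from $v_i$ to $z$.
Since $V(F_i)$ is a subtree, it contains $v_j$, and $F_j$ would not have been selected.

Hence $y(V)$ equals the sum of $\min\{|F_i|,d\}$ over the selected errors.
Any feasible weighting has total at least the value of any vertex-disjoint family, so both solutions are optimal.
Each vertex in the support of $y$ is the top of an elementary error, and hence the tail of a covered edge.

The identity $\Phi_\infty(G)=\ecc(G)$ follows from Theorem~\ref{thm:structure}.
For finite $d$, applying \eqref{eq:cover} to the DAGs in Definition~\ref{def:tau} gives $\Phi_d(G)\ge d\,\tau_d(G)$.
For the upper bound, put the selected errors into groups one at a time, and close a group as soon as its sum of $\min\{|F_i|,d\}$ reaches $d$.
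A closed group has sum less than $2d$, and the remainder has sum less than $d$.
By Theorem~\ref{thm:structure}, reversing a closed group gives a member of $[G]$ at distance at least $d$ from $G$.
So there are at most $\tau_d(G)$ closed groups, and $\Phi_d(G)<(2\tau_d(G)+1)d$.
\end{proof}

\subsection{Optimal testers}

\begin{lemma}
\label{lem:distinguish}
Suppose that the output of an algorithm lies in a given set with probability at least $2/3$ on truth $G_0$, and with probability at most $1/3$ on truth $G_1$.
Then on truth $G_0$, with probability at least $1/3$, some intervention meets $M(G_0,G_1)$.
\end{lemma}
\begin{proof}
Run the algorithm on both truths with the same random bits.
An intervention that avoids $M(G_0,G_1)$ has the same outcome in both runs.
So the outputs agree unless the run on $G_0$ meets this set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:testing}]
Draw $q=\lceil2y(V)/d\rceil\le4\tau+2$ vertices independently with probabilities proportional to $y$.
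Intervene on each, and reject if some outcome contradicts $G$.
If $\Delta(G,G^*)\ge d$, then by \eqref{eq:cover} all samples miss $M(G,G^*)$ with probability at most $(1-d/y(V))^q\le\exp(-2)<1/3$.

For interventions of size at most $k$ we use a two-coloring, as \cite{CSB22} does for covered edges.
Divide the sampled vertices according to the parity of their depth in $T_G$, and pack each class into sets of size at most $k$. This takes at most $\lceil q/k\rceil+1$ sets.
Suppose that one such set $S$ meets $V(F)$ for a component $F$ of the wrong arcs.
Since $V(F)$ is a subtree with at least two vertices, it contains both parities, so $V(F)\not\subseteq S$.
Since $F$ is connected, one of its arcs has exactly one end in $S$, and the tester rejects.

For the lower bound, take $G_1,\dots,G_\tau$ as in Definition~\ref{def:tau}.
By Lemma~\ref{lem:distinguish}, on truth $G$ a tester meets at least $\tau/3$ of the disjoint sets $M(G,G_i)$ in expectation.
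Each intervention meets at most $k$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:costs}]
Let $\lambda$ be the minimum of $\sum_vw(v)x(v)$ over all $x\ge0$ such that $x(M(G,G'))\ge1$ whenever $\Delta(G,G')\ge d$.
Lemma~\ref{lem:oracle} is a separation oracle for this linear program, so the ellipsoid method finds an optimal $x$ in polynomial time \cite{GLS81}.
Intervene atomically on each $v$ independently with probability $\min\{1,2x(v)\}$, and reject on any contradiction.
The expected cost is at most $2\lambda$, and a set $M$ with $x(M)\ge1$ is missed with probability at most $\exp(-2)$.

Given any tester, let $x'(v)$ be the probability that some intervention contains $v$ on truth $G$.
By Lemma~\ref{lem:distinguish} and a union bound, $3x'$ is feasible. So that tester has expected cost at least $\lambda/3$.
\end{proof}

\section{Grading}
\label{app:grading}

\subsection{Splitting and sampling}

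\begin{proof}[Proof of Lemma~\ref{lem:split}]
We recall the argument of \cite{SZU23} for completeness.
Work inside the connected moral DAG $D=G^*[H]$.
By \cite{GRE84}, we can find in polynomial time a clique $K$ such that every component of $U[H]-K$ has at most $|H|/2$ vertices.
Call $u\in K$ \emph{big} if it has more than $|H|/2$ descendants in $D$.
The big vertices form a prefix of the order that $D$ induces on $K$.

An intervention on $u$ reveals which vertices of $K$ precede it.
It also reveals whether $u$ is big, because by Lemma~\ref{lem:hasse} the descendants of $u$ form the component of $U[H]-\Pa_D(u)$ that contains $u$.
Binary search with uniformly random pivots thus locates the end of the prefix with $\cO(\log\omega)$ interventions in expectation.
When it stops, it has intervened on the last big vertex $u$ and the first non-big vertex $u'$, whenever these exist.

Let $\cQ$ consist of the chain components of the resulting interventional essential graph of $D$.
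This graph is computable in polynomial time, has no partially directed cycle, and has no induced subgraph of the form $a\to b-c$ \cite{HB12}.
Hence an outside parent of one vertex of a chain component is a parent of all its vertices, and $\cQ$ is exposed.

The vertices $u$ and $u'$ are singleton parts.
By Lemma~\ref{lem:covered}(2), every other part is a subtree of $T_D$ that avoids them.
Such a part consists of non-descendants of $u$, or consists of descendants of $u'$, or is disjoint from $K$.
In each case it has at most $|H|/2$ vertices.

Finally, for each $H'\in\cQ$ replace $D[H']$ by a moral DAG at distance $e(H')$ from $G[H']$.
By Lemma~\ref{lem:covered}(1), the result is a moral DAG with skeleton $U[H]$.
Its distance from $G[H]$ is $\Psi(\cQ)$, so $\Psi(\cQ)\le e(H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
The procedure \textsc{Toss}$(\cP)$ makes one random choice.
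It returns heads with probability $r(\cP)/\Psi(\cP)$, and it selects the part $H$ with probability $e(H)/\Psi(\cP)$.
Singletons have $e(H)=0$ and are never selected.
Having selected $H$, it computes $\cQ=\textsc{Split}(H)$.
It then returns \textsc{Toss}$(\cQ)$ with probability $\Psi(\cQ)/e(H)\le1$, and tails otherwise.

Part sizes halve at each level, so there are at most $\log_2n$ calls to \textsc{Split}.
We find the probability of heads by induction on the size of the largest part.
Given $H$ and $\cQ$, it is
\[
\frac{\Psi(\cQ)}{e(H)}\cdot\frac{\Delta_H}{\Psi(\cQ)}=\frac{\Delta_H}{e(H)}.
\]
The value $\Delta_H/e(H)$ is also correct when $\Psi(\cQ)=0$, since then $\Delta_H=0$.
The overall probability is thus $(r(\cP)+\sum_H\Delta_H)/\Psi(\cP)=\Delta_W/\Psi(\cP)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Let $y^*$ be the weights of Theorem~\ref{thm:minmax} for $G^*$ and $d$.
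For $H\in\cP$, put $e^*(H)=\ecc(G^*[H])$.
The triangle inequality gives $e(H)\le\Delta_H+e^*(H)\le2e^*(H)$.
Since $H$ is covered in $G^*$, Lemma~\ref{lem:covered}(1) gives a member of $[G^*]$ at distance $e^*(H)$ from $G^*$ that moves only vertices of $H$.
By \eqref{eq:cover},
\[
y^*(H)\ge\min\{e^*(H),d\}\ge\tfrac12\min\{e(H),d\}.
\]
Now sum over $H$ and use $y^*(V)<(2\tau_d(G^*)+1)d$.
\end{proof}

\subsection{Analysis of the grader}

\begin{proof}[Proof of Theorem~\ref{thm:grading}]
Write $\Delta=\Delta(G,G^*)$ and $\tau=\tau_d(G^*)$.
We have $\tau\ge1$. This is witnessed by $G$ if $\Delta\ge1$, and otherwise by a covered edge, which exists by Lemma~\ref{lem:covered}(2) applied to a component of $U$.
The same lemma shows that $e(H)\ge1$ for every connected $H$ with $|H|\ge2$. So $\Psi(\cP)>0$ whenever the algorithm calls \textsc{Toss}.

If $H$ is covered in $G^*$ and $H'$ is covered in $G^*[H]$, then $H'$ is covered in $G^*$.
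Hence $\cP$ is always an exposed partition of $V$. By Lemma~\ref{lem:split}, $\Psi(\cP)$ never increases.
Call each iteration of the outer loop a \emph{stage}.
The first stage with $b\ge n$ leaves only singletons, so the running time is polynomial.

\textbf{Correctness.}
If all parts are singletons, then $r(\cP)=\Delta$.
If $\Delta=0$, no toss gives heads and the output is $0$.
Now let $\Delta\ge1$.
The tosses do not affect the partitions, so we may generate the partitions of all stages in advance and condition on them.
Let $\Psi_b$ be the value of $\Psi(\cP)$ after the splits of stage $b$.
The number $X_b$ of heads in that stage is binomial with mean $\mu_b=bh\Delta/\Psi_b$, and $\mu_{2b}\ge2\mu_b$.
An estimate returned from these tosses equals $\Delta\cdot X_b/\mu_b$.

A wrong output therefore requires a stage with $\mu_b\le h/2$ and $X_b\ge h$, or a stage with $\mu_b>h/2$ and $|X_b-\mu_b|>\eps\mu_b$.
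By Chebyshev's inequality and the geometric growth of $\mu_b$, this has probability at most
\[
\sum_{b:\,\mu_b\le h/2}\frac{4\mu_b}{h^2}+\sum_{b:\,\mu_b>h/2}\frac1{\eps^2\mu_b}\le\frac4h+\frac4{\eps^2h}\le\frac13.
\]

\textbf{Number of interventions.}
Put $b_0=4\tau+2$, and call a part \emph{heavy} if $e(H)\ge d$.
By Lemma~\ref{lem:heavy}, there are always fewer than $b_0$ heavy parts.
So in a stage with $b\ge b_0$, every round splits all heavy parts.
By Lemma~\ref{lem:split}, splitting a part that is not heavy produces no heavy part.
Thus heavy parts have size at most $n/2^i$ after round $i$, and none remains after the last round.

If $d=1$, all parts are then singletons and the algorithm stops.
Otherwise $d=\Delta$, and Lemma~\ref{lem:heavy} together with $r(\cP)\le\Delta$ gives $\Psi_b\le(b_0+1)\Delta$.
For $b\ge2(b_0+1)$ we get $\mu_b\ge2h$.
Whatever happened earlier, such a stage fails to stop with probability at most $4/\mu_b\le1/12$, by Chebyshev's inequality.
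The expected sum of $b$ over all executed stages is therefore $\cO(b_0)$.
Given the past, stage $b$ uses $\cO(bh\log n\log\omega)$ interventions in expectation, by Lemmas~\ref{lem:split} and~\ref{lem:coin}.
This proves the upper bound.

\textbf{Lower bound.}
If $\Delta=0$, observe that accepting exactly on output $0$ turns a grader into a tester with $d=1$. Theorem~\ref{thm:testing} then gives the bound $\tau/3$.

Let $\Delta\ge1$.
Take the $\tau$ DAGs of Definition~\ref{def:tau} for $G^*$, and combine their reversed arcs in groups of five.
By Theorem~\ref{thm:structure}, this gives $\lfloor\tau/5\rfloor$ DAGs $G_i$ with $\Delta(G^*,G_i)\ge5\Delta$ and with disjoint sets $M(G^*,G_i)$.
Each has $\Delta(G,G_i)\ge4\Delta$.
A correct output is at most $3\Delta/2$ on truth $G^*$ and at least $2\Delta$ on truth $G_i$.
By Lemma~\ref{lem:distinguish}, a grader uses at least $\lfloor\tau/5\rfloor/3$ interventions in expectation on truth $G^*$.
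It must also distinguish truth $G^*$ from truth $G$, which gives the bound $1/3$.
Finally, $\max\{1,\lfloor\tau/5\rfloor\}\ge\tau/9$.
\end{proof}

\subsection{The two separations}

\begin{proof}[Proof of Theorem~\ref{thm:gaps}]
1. Let $G$ be the complete binary tree of depth $4j$, with $j\ge6$, directed away from its root.
The members of $[G]$ are the orientations $G_s$ away from a source $s$, and $\Delta(G,G_s)$ is the depth of $s$.
Every other member gives $s$ a parent, so $\tau_d(G_s)\le1$.

Let $s$ have depth $j$, and let $\ell$ be a leaf below $s$.
A correct output is at most $3j/2$ on truth $G_s$ and at least $2j$ on truth $G_\ell$.
The set $M(G_s,G_\ell)$ lies in the subtree of $s$.
By Lemma~\ref{lem:distinguish}, on truth $G_s$ a grader intervenes in that subtree with probability at least $1/3$.

Fix the random bits of the grader and put $q=\lfloor j/2\rfloor-2$.
An intervention has at most four outcomes, since a vertex has at most three neighbors and at most one parent.
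Over all truths, the first $q$ interventions therefore involve at most $4^q\le2^j/16$ distinct vertices.
These meet at most a $1/16$ fraction of the subtrees rooted at depth $j$.
So for a uniformly random $s$ of depth $j$, the grader makes more than $q$ interventions with probability at least $1/3-1/16$.
For some $s$, its expected number of interventions is $\Omega(j)=\Omega(\log n)$.

2. Take vertices $z_0,\dots,z_m$ and $x_{i,j}$ for $1\le i\le m$ and $0\le j\le3m$, so that $n=\Theta(m^2)$.
For $1\le i\le m$ and $1\le j\le3m$, set
\[
\Pa_G(z_0)=\emptyset,\quad
\Pa_G(x_{i,0})=\{z_{i-1}\},\quad
\Pa_G(z_i)=\{z_{i-1},x_{i,0}\},\quad
\Pa_G(x_{i,j})=\{z_i,x_{i,j-1}\}.
\]
Obtain $G^*$ by reversing all three arcs of each triangle $\{z_{i-1},x_{i,0},z_i\}$.
Then $z_m$ is the source, $\Pa_{G^*}(x_{i,0})=\{z_i\}$ and $\Pa_{G^*}(z_{i-1})=\{z_i,x_{i,0}\}$.
Both graphs are moral DAGs, and $d=3m$.

In $G^*$, each path $x_{i,0},\dots,x_{i,3m}$ is a covered set whose only outside parent is $z_i$.
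Reversing it changes $3m$ arcs, so $\tau_d(G^*)\ge m$.

In $G$, consider an elementary error with top $a\ne z_0$.
Its other vertices are proper descendants of $a$ whose parents include all of $\Pa_G(a)$.
There are no such vertices when $a=z_i$, or when $a=x_{i,j}$ with $j\ge1$.
When $a=x_{i,0}$, the only one is $z_i$.
So an elementary error that avoids $z_0$ is one of the $m$ single arcs $x_{i,0}\to z_i$.
By Theorem~\ref{thm:structure}, every DAG at distance at least $3m$ from $G$ moves $z_0$.
Since $G^*$ is such a DAG, $\tau_d(G)=1$.
\end{proof}

\end{document}
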